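# Detection Limits for Fréchet Regression with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, overall significance can be tested consistently with $p=o(n^2)$ predictors. We determine for which compact response spaces this remains true in global Fréchet regression. If the objective is correctly specified, it remains true exactly when Fréchet means obey a cancellation law. Without that assumption, it remains true exactly for convex subsets of Hilbert spaces. In all other spaces the limit drops to $p\le n^{1+o(1)}$, even for the partial test of a single predictor. This limit is attained, under an entropy condition in the misspecified case, and unlabeled predictors restore the range $p=o(n^2)$. For one-way layouts with $p$ groups of at least $\log p$ observations we obtain exact minimax rates: $\sqrt p/n$ on Hadamard manifolds, $p/(n\log^3p)$ on trees, and the square root of the latter on finite spaces.

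*Keywords:* Minimax testing; Partial test; Random objects; Tree spaces; U-statistics.

## 1 Introduction

Global Fréchet regression (Petersen and Müller 2019) relates a response $Y$ in a metric space $(\Omega,d)$ to a predictor $X\in\mathbb R^p$ by minimizing a weighted average of squared distances. Song et al. (2026) introduced global and partial significance tests for this model in general metric spaces. Their null hypothesis says that the regression function is constant, which is weaker than independence. They measure departures from it by an explained variance $D$, and for fixed $p$ their tests detect $D\gg n^{-1/2}$. They suggest that generality may cost efficiency, and ask what can be gained on smooth manifolds or in Hadamard spaces.

Cai et al. (2026) obtained tests based on sample splitting, with the same detection rate. Petersen et al. (2021) and Xu and Li (2025) constructed F-tests for particular metrics, and Dubey and Müller (2019) compared groups of random objects. In these works the number of predictors or groups is fixed. Liu et al. (2026) let $p$ grow, but test conditional independence. For real responses, $n\gg\sqrt p$ observations suffice to detect a regression effect (Ingster et al. 2010; Zhong and Chen 2011).

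We show that when $p$ grows, the geometry of the response can impose a cost that no test avoids, and we characterize the spaces in which it does. The table gives the exact range of $p$ that permits uniformly consistent testing. Attaining $n^{1+o(1)}$ in the last column uses an entropy condition.

| Response space | Examples | Correct specification | No specification |
|---|---|---|---|
| Flat | networks, univariate distributions | $p=o(n^2)$ | $p=o(n^2)$ |
| Cancellative, not flat | compositions, covariance matrices | $p=o(n^2)$ | $p\le n^{1+o(1)}$ |
| Not cancellative | trees, spheres, finite spaces | $p\le n^{1+o(1)}$ | $p\le n^{1+o(1)}$ |

Several of our tools come from earlier work. Unbiased estimation of a polynomial approximation goes back to Lepski et al. (1999). Kong and Valiant (2018) used U-statistics to estimate explained variance from fewer than $p$ observations. Their nearly linear sample sizes are caused by an unknown covariance matrix, whereas here the covariance is known. Moment matching along a hidden direction appears in Diakonikolas et al. (2017). The priors of Section 4 come from Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The behavior of means on trees that we exploit is known as stickiness (Hotz et al. 2013).

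Section 2 sets up the problem. Section 3 contains the classification, and Section 4 the exact rates. The proofs are in the Supplement that follows the Discussion.

## 2 Preliminaries

Throughout, $(\Omega,d)$ is compact, has at least two points, and is scaled to have diameter at most 1. Thus $|d^2(\omega,y)-d^2(\omega',y)|\le2d(\omega,\omega')$. For a finite signed measure $\nu$ put $F_\nu(\omega)=\int d^2(\omega,y)\,d\nu(y)$. Every minimizer of $F_\nu$ is called a *mean* of $\nu$. Uniqueness is not assumed.

We observe $n$ independent copies of $(X,Y)\sim P$, where $p=p_n$ is an arbitrary sequence. The mean and covariance of $X$ are known and have been used to standardize it. Its law is otherwise unknown.

**(A1)** $EX=0$, $E(XX^\top)=I_p$, and $E\exp(v^\top X)\le\exp(\kappa\|v\|^2)$ for all $v$, with $\kappa\ge1$ fixed.

The regression function $m_\oplus(x)$ minimizes
$$M(\omega,x)=E\{s(X,x)\,d^2(\omega,Y)\},\qquad s(z,x)=1+z^\top x .$$
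The numerator of the Fréchet $R$-squared of Song et al. (2026) is
$$D(P)=\min_\omega EM(\omega,X)-E\min_\omega M(\omega,X).$$
It vanishes exactly when one point minimizes $M(\cdot,X)$ almost surely. This is the global null hypothesis. Some results use one of two further conditions.

**(A2)** For all $\omega,\omega'$, almost surely $E\{d^2(\omega,Y)-d^2(\omega',Y)\mid X\}=M(\omega,X)-M(\omega',X)$.

**(A3)** The covering numbers $\mathcal N(u)$ of $\Omega$ satisfy $\int_0^1\{\log\mathcal N(u)\}^{1/2}du<\infty$.

We call (A2) *correct specification*. It implies that $m_\oplus$ is the conditional Fréchet mean. For real responses it says that $E(Y\mid X)$ is affine. Let $\mathcal P$ be the class of laws satisfying (A1), and $\mathcal P^*$ the subclass satisfying (A2).

Fix $\alpha\in(0,1/2)$. The *detection boundary* $\rho_n(\mathcal Q)$ is the infimum of those $a>0$ for which some test has level $\alpha$ on $\{P\in\mathcal Q:D(P)=0\}$ and power at least $1-\alpha$ on $\{P\in\mathcal Q:D(P)\ge a\}$.

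**Definition.** $\Omega$ is *flat* if it is isometric to a convex subset of a Hilbert space. It is *cancellative* if, for all finite nonnegative measures $\mu,\nu$, every common mean of $\mu$ and $\mu+\nu$ is a mean of $\nu$.

In a cancellative space, deleting a subpopulation centered at the overall mean leaves that mean in place. Flat spaces are cancellative. Examples 2 and 3 are verified in Section S.1.

**Example 1** (Flat spaces). *Graph Laplacians with bounded weights under the Frobenius metric; distributions on a compact interval under the 2-Wasserstein metric.*

**Example 2** (Cancellative, not flat). *The positive orthant of $\mathbb S^q$, $q\ge2$, which represents compositions; closed balls of positive definite $q\times q$ matrices, $q\ge2$, under the affine-invariant metric.*

**Example 3** (Not cancellative). *Finite spaces; whole spheres; the 2-Wasserstein space over a closed ball in $\mathbb R^q$, $q\ge2$; Hadamard spaces containing an isometric tripod, that is, three segments glued at one end. The last class includes closed balls about the star tree in phylogenetic tree space.*

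## 3 Inference

### 3.1 Test of global regression effect

We first show that under cancellation, second moments decide the null hypothesis. Let $a_1,a_2,\dots$ be dense in $\Omega$ and put $\phi_j=d^2(a_j,\cdot)-d^2(a_1,\cdot)$. For the law $\pi$ of a random probability measure $\mu$ on $\Omega$, define
$$\Gamma_{ij}(\pi)=\int\mu(\phi_i)\mu(\phi_j)\,d\pi,\qquad D(\pi)=\min_\omega\int F_\mu(\omega)\,d\pi-\int\min_\omega F_\mu(\omega)\,d\pi .$$

**Lemma 1.** *Let $\Omega$ be cancellative. If $\Gamma(\pi_0)=\Gamma(\pi_1)$ and $D(\pi_0)=0$, then $D(\pi_1)=0$.*

The obstructions come from lines of measures. Given probability measures $\nu_\pm$ and a point $\omega_0$, put, for $t\in\mathbb R$,
$$\nu_t=\tfrac{1+t}2\nu_++\tfrac{1-t}2\nu_-,\qquad V(t)=\min F_{\nu_t},\qquad \psi(t)=F_{\nu_t}(\omega_0)-V(t).$$
The function $\psi$ is nonnegative and convex. If $M(\cdot,X)=F_{\nu_T}$ for a random variable $T$, then
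$$D=V(ET)-EV(T)=E\psi(T)-\psi(ET).\tag{1}$$

**Lemma 2.** *(i) If $\Omega$ is not cancellative, one can choose $\nu_\pm,\omega_0$ with $\psi=0$ on $[-1,0]$ and $\psi>0$ on $(0,1]$.*

*(ii) If $\Omega$ is not flat, one can choose them with $\psi=0$ on $[-1,1]$ and $\psi\not\equiv0$ on $\mathbb R$.*

When second moments do not suffice, we estimate $D$ itself, without fitting the regression. By *unlabeled data* we mean $n'$ further independent copies of $X$, where $n'/p\to\infty$.

**Proposition 1.** *Let $\mathcal Q=\mathcal P^*$, or let $\mathcal Q=\mathcal P$ and assume (A3). There are estimators with $\sup_{P\in\mathcal Q}E|\hat D_n-D(P)|\to0$ if either (i) $p\le n^{1+o(1)}$, or (ii) $p=o(n^2)$ and unlabeled data are available.*

Here $p\le n^{1+o(1)}$ means $\limsup\log p/\log n\le1$. The next two theorems are our main results.

**Theorem 1.** *(a) If $\Omega$ is cancellative, then $\rho_n(\mathcal P^*)\to0$ if and only if $p=o(n^2)$.*

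*(b) Otherwise, $\rho_n(\mathcal P^*)\to0$ if and only if $p\le n^{1+o(1)}$.*

**Theorem 2.** *(a) If $\Omega$ is flat, then $\rho_n(\mathcal P)\to0$ if and only if $p=o(n^2)$.*

*(b) Otherwise, $\rho_n(\mathcal P)\to0$ implies $p\le n^{1+o(1)}$, and the converse holds under (A3).*

**Remark 1.** Theorem 1 needs no entropy, curvature or uniqueness condition. In Hadamard spaces, the laws used for the lower bound in part (b) have unique conditional means with quadratic growth. Under those laws $Y$ depends on $X$ under both hypotheses. The difficulty lies in deciding whether the dependence moves the mean.

The cost in parts (b) can be paid with predictors alone.

**Theorem 3.** *Assume (A3) and let tests use unlabeled data. Then, for every $\Omega$, $\rho_n(\mathcal P)\to0$ if and only if $p=o(n^2)$.*

### 3.2 Test of partial effect

Split $X=(X^{(1)},X^{(2)})$ and suppose $E(X^{(2)}\mid X^{(1)})=0$, as for a randomized treatment. Let $P^{(0)}$, $M^{(0)}$ and $m^{(0)}_\oplus$ be the law, objective and regression function of $(X^{(1)},Y)$. Since $E\{M(\omega,X)\mid X^{(1)}\}=M^{(0)}(\omega,X^{(1)})$, the partial effect of Song et al. (2026) is
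$$D_{2|1}(P)=EM\{m^{(0)}_\oplus(X^{(1)}),X\}-E\min_\omega M(\omega,X)=D(P)-D(P^{(0)}).\tag{2}$$
Define $\rho_n^{2|1}(\mathcal Q)$ as before, with $D_{2|1}$ in place of $D$ and with $\mathcal Q$ restricted to these designs.

**Theorem 4.** *Let $X^{(2)}$ be a single predictor. Theorems 1(b) and 2(b) hold with $\rho^{2|1}_n$ in place of $\rho_n$.*

By contrast, a correctly specified model in a flat space has $D_{2|1}=\|E(X^{(2)}Y)\|^2$, which can be estimated with any number of other predictors.

## 4 Rates in the One-Way Layout

Consider now a fixed balanced design with independent responses $Y_{gi}\sim\mu_g$, $g\le p$, $i\le r$, so that $n=pr$. The $\mu_g$ are arbitrary. With group indicators as predictors, the objective for group $g$ is $F_g=F_{\mu_g}$, and
$$D=\min_a\frac1p\sum_{g}\{F_g(a)-\min F_g\}.$$
Write $\rho_{p,r}$ for the detection boundary and put
$$\Delta=\max\{r^{-2},\,(r\log^3p)^{-1/2}\}.$$
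If $r\ge\log p$, then $\Delta^2=p/(n\log^3p)$. A space is *doubling* if every ball is covered by a bounded number of balls of half its radius.

The upper bounds rest on a test of many inequalities, built from a Chebyshev polynomial.

**Lemma 3.** *Let $N\le p$. Suppose the vectors $(\xi_{gji})_{j\le N}\in[-1,1]^N$, $g\le p$, $i\le r$, are independent and, for each $g$, identically distributed with means $(\theta_{gj})_{j\le N}$. For each $K>0$ there are $C,p_0$ such that, for $p\ge p_0$, some test distinguishes*
$$\max_{g,j}\theta_{gj}\le\Delta/2\qquad\text{from}\qquad\frac1p\sum_g\max_j(\theta_{gj})_+^2\ge C\Delta^2\log^4(eN)$$
*with both error probabilities at most $p^{-K}$.*

For the Gaussian analogue with $N=1$, Blanchard et al. (2018) left a factor $\log^{3/2}p$ between their bounds. For bounded observations and $r\ge\log p$, Lemma 3 attains the order of their lower bound.

**Theorem 5.** *Fix $A>0$, let $4\le r\le p^A$, and let $p$ be sufficiently large. The following hold with constants depending only on $\Omega,\alpha,A$.*

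*(a) If $\Omega$ is a convex subset of a finite-dimensional Hadamard manifold, then $\rho_{p,r}\asymp\sqrt p/n$.*

*(b) If $\Omega$ is a metric tree with finitely many edges and a branch point, then $\rho_{p,r}\asymp\Delta^2$. In every doubling Hadamard space containing a tripod,*
$$\Delta^2\lesssim\rho_{p,r}\lesssim\Delta^2(\log\log p)^4 .$$

*(c) If $\Omega$ is finite, then $\rho_{p,r}\asymp\Delta$. In every doubling space, $\rho_{p,r}\lesssim\Delta(\log\log p)^2$.*

Part (b) covers bounded phylogenetic trees. When $r\ge\log p$, a single branch point raises the boundary above that of the classical F-test by the factor $\sqrt p/\log^3p$.

## 5 Discussion

With many predictors, smooth and branching Hadamard spaces behave differently. Under correct specification, curvature alone does not reduce the admissible number of predictors, while failure of cancellation reduces its exponent from two to one. Under misspecification, every departure from flatness does so.

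Our upper bounds for random designs use the first two moments of $X$. Theorems 1–4 locate consistency thresholds, and we make no claim about the computational cost or small-sample behavior of the tests attaining them. We also do not know whether the iterated logarithms in Theorem 5 are needed.

## Supplement

Below, $c$ and $C$ are positive constants that do not depend on $n$, $p$ or the unknown law. We write $\tilde X=(1,X^\top)^\top$, so that $E(\tilde X\tilde X^\top)=I$. Bessel's inequality gives $\|E\{\tilde X\phi(Y)\}\|\le\sup|\phi|$.

For a kernel $H$ of fixed order, Hoeffding's decomposition shows that its average $\bar H$ over tuples of distinct observations satisfies
$$\operatorname{var}\bar H\le C\sum_{S\ne\emptyset}n^{-|S|}\,E\{E(H\mid S)^2\}.\tag{S1}$$
Here $S$ ranges over subsets of the arguments, and $E(H\mid S)$ conditions on the observations in $S$.

### S.1 Geometry

**Example 2.** Each space is a convex subset of a manifold, on which every $d^2(\cdot,y)$ is smooth and geodesically convex, with gradient $-2\log_\omega y$. Put $w=\int\log_\omega y\,d\nu(y)$. If $w=0$, then $\omega$ is a mean by convexity. If $\omega$ is a mean, then $\langle w,\log_\omega y\rangle\le0$ for all $y\in\Omega$, and integration against $\nu$ gives $w=0$. This criterion is linear in $\nu$, so cancellation holds. Nonzero curvature at interior points excludes flatness.

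**Example 3.** In a finite space, $a$ is a mean of $C\delta_a$ and of $C\delta_a+\delta_b$ for large $C$, but not of $\delta_b$ when $b\ne a$.

Next take a tripod with center $\omega_0$ and tips $e_1,e_2,e_3$ at distance $\lambda$ from it. In a Hadamard space it is closed and convex, so projection onto it is nonexpansive (Sturm 2003). For measures carried by the tips we may therefore minimize over the tripod. If $e_i$ has probability $w_i$, the objective at distance $u$ along leg $i$ is $u^2-2u\lambda(2w_i-1)+\lambda^2$. For $\nu_+=\delta_{e_1}$ and $\nu_-=(\delta_{e_2}+\delta_{e_3})/2$ we get
$$\psi(t)=\lambda^2t_+^2,\qquad |t|\le1.\tag{S2}$$
Thus $\omega_0$ is a mean of $\nu_-$ and of $\nu_-+\nu_+$, but not of $\nu_+$.

Spheres and the stated Wasserstein spaces are geodesic and nonnegatively curved (for the latter, see Ambrosio et al. 2008, Theorem 7.3.2). Each contains a curve $(\gamma_t)_{|t|\le1}$ of constant speed $\ell$ that is a shortest path on $[-1,1/4]$ and on $[-1/4,1]$, but not on $[-1,1]$. On the sphere, take two thirds of a great circle. In Wasserstein space, take $\gamma_t=(\delta_{z_t}+\delta_{-z_t})/2$ with $z_t=c(2t,1,0,\dots,0)$. Then $d(\gamma_s,\gamma_t)=\min(\|z_s-z_t\|,\|z_s+z_t\|)$, and the first term is the minimum exactly when $4st+1\ge0$.

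The point $a=\gamma_0$ is not a mean of $\nu=\delta_{\gamma_{-1}}+\delta_{\gamma_1}$, since a midpoint of the endpoints does better. Nonnegative curvature bounds the average of $d^2(\omega,\gamma_{\pm1/4})$ by $\ell^2/16+d^2(\omega,a)$. Hence the average of $d(\omega,\gamma_{\pm1/4})$ is at most $\ell/4+2d^2(\omega,a)/\ell$. By the triangle inequality, the average of $d(\omega,\gamma_{\pm1})$ is at least $\ell-2d^2(\omega,a)/\ell$. Using $x^2\ge\ell^2+2\ell(x-\ell)$, we get $F_\nu(\omega)\ge F_\nu(a)-8d^2(\omega,a)$. So $a$ is a mean of $8\delta_a+\nu$, and cancellation fails.

**Proof of Lemma 1.** Some $\omega_0$ is a mean of $\pi_0$-almost every $\mu$. Fix a Borel set $\mathcal B$ of probability measures. For $\phi$ in the span of the $\phi_j$,
$$\Big|\int_{\mathcal B}\mu(\phi)\,d\pi_1\Big|^2\le\int\mu(\phi)^2d\pi_1=\int\mu(\phi)^2d\pi_0 .$$
By the Riesz theorem there is $h\in L^2(\pi_0)$ with $\int_{\mathcal B}\mu(\phi)\,d\pi_1=\int h(\mu)\mu(\phi)\,d\pi_0$ for all such $\phi$.

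Define the finite nonnegative measures $\nu=\int_{\mathcal B}\mu\,d\pi_1$ and $\lambda_\pm=\int h_\pm(\mu)\,\mu\,d\pi_0$. The last identity says that $F_{\nu+\lambda_-}-F_{\lambda_+}$ is constant on $\{a_j\}$, and hence on $\Omega$. The point $\omega_0$ is a mean of both $\lambda_+$ and $\lambda_-$. It is therefore a mean of $\nu+\lambda_-$ and, by cancellation, of $\nu$.

Thus $\int_{\mathcal B}\{F_\mu(a_j)-F_\mu(\omega_0)\}\,d\pi_1\ge0$ for all $\mathcal B$ and $j$. It follows that $\omega_0$ is a mean of $\pi_1$-almost every $\mu$. ∎

**Proof of Lemma 2.** (i) Let $\omega_0$ be a mean of $\mu$ and $\mu+\nu$, but not of $\nu$. Both measures are then nonzero. Along the segment from normalized $\mu$ to normalized $\nu$, the convex function $\psi$ vanishes on an initial interval of positive length and is positive at the end. Restrict to a subsegment centered at its last zero.

(ii) Suppose a probability measure $\mu$ has a mean $b$ for which $F_\mu-d^2(\cdot,b)$ is not constant. Take $\nu_+=\mu$, $\nu_-=\delta_b$ and $\omega_0=b$. Then $\psi=0$ on $[-1,1]$. For some $\omega$, the affine function $t\mapsto F_{\nu_t}(b)-F_{\nu_t}(\omega)$ is not constant, so $\psi\not\equiv0$.

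Otherwise $F_\mu=d^2(\cdot,b_\mu)+c_\mu$ for every probability measure $\mu$, and we show that $\Omega$ is flat. We have $\iint d^2\,d\mu\,d\mu'=d^2(b_\mu,b_{\mu'})+c_\mu+c_{\mu'}$, whence
$$\iint d^2\,d(\mu-\mu')\,d(\mu-\mu')=-2d^2(b_\mu,b_{\mu'})\le0 .$$
A metric whose square is conditionally negative definite embeds isometrically in a Hilbert space (Schoenberg 1938). There $F_\mu(\omega)=\|\omega-\bar\mu\|^2+\text{const}$, where $\bar\mu$ is the linear average. So $\langle\omega,b_\mu-\bar\mu\rangle$ is constant on $\Omega$. Comparing its value at $b_\mu$ with its $\mu$-average gives $\bar\mu=b_\mu\in\Omega$. Hence $\Omega$ is convex. ∎

### S.2 Proof of Proposition 1

It suffices to achieve limiting risk at most $C\epsilon$ for each fixed $\epsilon>0$, with an absolute constant $C$. One then lets $\epsilon$ decrease slowly. The other constants in this proof may depend on $\epsilon$.

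*Step 1: a finite net.* Let $\omega_1,\dots,\omega_m$ be a $u$-net, and write $M_l(x)=M(\omega_l,x)=\tilde x^\top\beta_l$, where $\|\beta_l\|\le1$. For small $u\le\epsilon$, uniformly over $\mathcal Q$ and $p$,
$$0\le E\min_lM_l(X)-E\min_\omega M(\omega,X)\le\epsilon .$$
Indeed, under (A2) the difference is at most $2u$. In general $M(\omega,X)=EM(\omega,X)+X^\top G(\omega)$ with $\|G(\omega)-G(\omega')\|\le2d(\omega,\omega')$. By (A1), the second term has sub-Gaussian increments. Dudley's inequality bounds its expected modulus of continuity at scale $u$ by $C\int_0^u\{\log\mathcal N(t/2)\}^{1/2}dt$ (van der Vaart and Wellner 1996, Corollary 2.2.8). This tends to zero with $u$ under (A3).

The smallest of the $m$ sample averages of $d^2(\omega_l,Y_i)$ estimates $\min_\omega EM(\omega,X)$ with risk at most $2u+o(1)$. It remains to estimate $E\min_lM_l(X)$.

*Step 2: a polynomial.* There is $c=c(m,\kappa)$ such that $\int\exp(c\sum_lM_l^2)\,dR\le2$ for every predictor law $R$ satisfying (A1). Polynomials multiplied by $e^{-c\|z\|^2}$ are dense in $C_0(\mathbb R^m)$, because Hermite functions span a dense subspace of the Schwartz space. So there is a polynomial $q$ with
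$$|q(z)-\min_lz_l|\le\epsilon e^{c\|z\|^2}\quad\text{for all }z .$$
Replacing the minimum by $q$ changes its integral under any such $R$ by at most $2\epsilon$. Since $q$ does not depend on $p$ or $P$, it suffices to estimate each moment $\int\prod_{i=1}^kM_{l_i}\,dR$ for fixed $k$.

*Step 3: a given law $R$.* Put $W_i=\tilde X_i\,d^2(\omega_{l_i},Y_i)$. Then $EW_i=\beta_{l_i}$ and $E(W_iW_i^\top)\preceq I$. The kernel
$$H_R=\int\prod_{i=1}^k\tilde x^\top W_i\,dR(x)$$
is unbiased for the moment. For $|S|=j$ put $w=\prod_{i\notin S}M_{l_i}$. Then $E(H_R\mid S)$ is the inner product of $\bigotimes_{i\in S}W_i$ with $\int w(x)\tilde x^{\otimes j}dR(x)$. The former has second moment matrix at most $I$, so
$$E\{E(H_R\mid S)^2\}\le\iint w(x)w(x')s(x,x')^j\,dR(x)\,dR(x')\le Cp^{j/2}.$$
The last step uses Cauchy–Schwarz and the bounds $\int w^2dR\le C$ and $\iint s^{2j}\,dR\,dR\le Cp^j$, which follow from (A1). By (S1), $\operatorname{var}\bar H_R\le C\sum_{j=1}^k(\sqrt p/n)^j$. This tends to zero if $p=o(n^2)$.

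*Step 4: case (i).* Use one more observation, indexed by 0, and the kernel $H=\prod_{i=1}^k\tilde X_0^\top W_i$. Sets $S$ not containing 0 contribute as in Step 3, with $R=P_X$. If $S$ contains 0 and $j$ other indices, then
$$E\{E(H\mid S)^2\}\le E\{w(X)^2\|\tilde X\|^{2j}\}\le Cp^j.$$
The additional variance is at most $C\sum_{j=0}^kp^j/n^{j+1}$, which tends to zero if $p\le n^{1+o(1)}$.

*Step 5: case (ii).* Define
$$\|R-R'\|_*=\sup_{\|b_1\|,\dots,\|b_m\|\le1}\Big|\int\min_l\tilde x^\top b_l\,d(R-R')\Big|,$$
and let $R_{n'}$ be the empirical law of the unlabeled data. Maurer (2016) shows that, for 1-Lipschitz $\Phi$ and independent fair signs,
$$E\sup_f\sum_i\varepsilon_i\Phi\{f(x_i)\}\le\sqrt2\,E\sup_f\sum_{i,l}\varepsilon_{il}f_l(x_i).$$
Taking $\Phi=\pm\min$ and symmetrizing gives $E\|R_{n'}-P_X\|_*\le Cm\sqrt{p/n'}\to0$.

The laws satisfying (A1) form a separable set under $\|\cdot\|_*$. From a countable dense subset, choose $\hat R$ whose distance to $R_{n'}$ is within $1/n'$ of the infimum. Then $E\|\hat R-P_X\|_*\to0$. Apply Steps 2 and 3 with $R=\hat R$, conditionally on the unlabeled data. ∎

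### S.3 Sufficiency in Theorems 1–4

For Theorems 1(b), 2(b) and 3, reject when $\hat D_n>a/2$. For Theorem 4, use (2) and apply Proposition 1 to both $P$ and $P^{(0)}$. The latter inherits (A1) from $P$, and inherits (A2) by conditioning on $X^{(1)}$.

*Theorem 1(a).* Let $\pi$ be the law of the conditional distribution $P_{Y|X}$. Under (A2) we have $D(P)=D(\pi)$ and $E\{\phi_j(Y)\mid X\}=\tilde X^\top E\{\tilde X\phi_j(Y)\}$. Hence the kernel $s(X_1,X_2)\phi_i(Y_1)\phi_j(Y_2)$ is unbiased for $\Gamma_{ij}(\pi)$. Since $Es(X_1,X_2)^2=p+1$, its U-statistic $\hat\Gamma_{ij}$ has variance at most $C(1/n+p/n^2)\to0$.

The space of all $\pi$ is weakly compact, and $D$ and the $\Gamma_{ij}$ are continuous on it. Fix $a>0$. By Lemma 1, the increasing open sets
$$\Big\{(\pi_0,\pi_1):\max_{i,j\le m}|\Gamma_{ij}(\pi_0)-\Gamma_{ij}(\pi_1)|>1/m\Big\},\qquad m\ge1,$$
cover the compact set $\{D=0\}\times\{D\ge a\}$. So one of them covers it. For that $m$, reject when $(\hat\Gamma_{ij})_{i,j\le m}$ is farther than $1/(2m)$, in maximum norm, from the corresponding matrix of every $\pi_0$ with $D(\pi_0)=0$. Both errors tend to zero uniformly.

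*Theorem 2(a).* Embed $\Omega$ in a Hilbert space with $0\in\Omega$. Put $\mathsf Bx=E\{(X^\top x)Y\}$ and $\vartheta=E\|\mathsf BX\|^2$. Up to a term free of $\omega$, $M(\omega,x)=\|\omega-EY-\mathsf Bx\|^2$. Hence $D\le\vartheta$.

If $D=0$, then for every $\omega$ we have $\langle\mathsf BX,\omega-EY\rangle\le0$ almost surely. This variable has mean zero and so vanishes. The range of $\mathsf B$ lies in the closed span of $\Omega-EY$, so $\vartheta=0$.

The U-statistic with kernel $X_1^\top X_2\langle Y_1,Y_2\rangle$ has mean $\vartheta$ and variance at most $C(\vartheta/n+p/n^2)$. Chebyshev's inequality gives $\rho_n(\mathcal P)\le C\sqrt p/n$. ∎

### S.4 Necessity in Theorems 1–4

It suffices to find, along a subsequence, a mixture of null sample laws and a mixture of alternatives with a fixed positive effect, at total variation distance less than $1-2\alpha$. We draw $Y$ from $\nu_B$ for a sign $B$. Revealing $B$ in place of $Y$ cannot decrease this distance.

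Given a scalar variable $U$ and a unit vector $v$, set
$$\Xi_v=Uv+(I-vv^\top)G,$$
where $G$ is an independent standard Gaussian vector. The prior on $v$ is uniform. We use two standard facts. The orthonormal Hermite polynomials satisfy
$$E\{h_i(v^\top G)h_j(v'^\top G)\}=1_{\{i=j\}}(v^\top v')^j.\tag{S3}$$
For $v$ uniform on the unit sphere of $\mathbb R^q$ and a fixed unit vector $v'$,
$$P(|v^\top v'|>u)\le2e^{-qu^2/2}.\tag{S4}$$

**The limit $p=o(n^2)$.** Suppose $n\le C_0\sqrt p$ along a subsequence. Let $\nu_\pm$ be distinct point masses. The concave function $V$ satisfies $V(\pm1)=0<V(0)$. So there is $t_0\in(-1,1)$ such that $V$ is affine on no neighborhood of $t_0$.

Let $U$ be uniform on $[-\sqrt3,\sqrt3]$, let $E(B\mid U)=t_0+\eta U$ with small $\eta>0$, and put $X=\Xi_v$. This law belongs to $\mathcal P^*$, because $Ee^{\lambda U}\le e^{\lambda^2/2}$. By (1), $D=V(t_0)-EV(t_0+\eta U)>0$.

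Compare it with the null law under which $X$ is standard Gaussian and independent of $B$, with $EB=t_0$. The likelihood ratio of one observation is a function of $(v^\top X,B)$, bounded uniformly in small $\eta$. Its Hermite coefficients are $E\{h_j(U)\mid B\}$. The zeroth is 1, and the first has mean square $\eta^2/(1-t_0^2)$. By (S3), the mixture satisfies
$$1+\chi^2\le E\exp\{Cn\eta^2|v^\top v'|+Cn(v^\top v')^2\}$$
for independent uniform $v,v'$. By (S4), this is arbitrarily close to 1 when $\eta$ is small and $p$ is large. This completes Theorems 1(a) and 2(a).

For Theorem 3, take $U$ standard Gaussian and $E(B\mid U)=t_0+\eta\operatorname{sign}U$. Then $X$ is standard Gaussian under every hypothesis, so unlabeled data carry no information. The same calculations apply with $\eta$ replaced by $E(UB)=\eta\sqrt{2/\pi}$.

**The limit $p\le n^{1+o(1)}$.** Suppose $q=p-1\ge n^{1+\gamma}$ along a subsequence, where $\gamma>0$. Fix an integer $k>\max(3,4/\gamma)$. We use case (i) of Lemma 2 for $\mathcal P^*$ and case (ii) for $\mathcal P$.

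*Step 1: two laws.* Let $t^*$ be a finite endpoint of the interval $\{\psi=0\}$, with $t^*=0$ in case (i). Put $I_0=[-3/4,-1/4]$ and $J=[t^*-1/8,t^*+1/8]$. These intervals are disjoint. The continuous function
$$\Psi(t)=\tfrac12\psi(t+\tfrac14)+\tfrac12\psi(t-\tfrac14)-\psi(t)$$
is nonnegative, vanishes on $I_0$, and is positive at $t^*$.

Choose a polynomial $Q$ such that $\sigma=1_J-Q1_{[-1/2,-1/4]}$ has vanishing moments of orders $0,\dots,k$. This is possible because the Gram matrix of the monomials on an interval is invertible. For $(T,Z,B)\in\mathbb R\times\{\pm1\}^2$ define
$$f_0(t,z,b)=\tfrac12\,1_{I_0}(t)\{1+b(t+z/4)\},$$
$$f_1(t,z,b)=f_0(t,z,b)+\tfrac\eta4\,\sigma(t)\times\begin{cases}1+b(t+z/4)&\text{in case (i)},\\ 1&\text{in case (ii)}.\end{cases}$$
For small fixed $\eta>0$ both are probability densities, and
$$\int t^j(f_1-f_0)(t,z,b)\,dt=0\quad\text{for all }j<k\text{ and all }z,b.\tag{S5}$$

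Under both, $Z$ is a fair sign independent of $T$, and $U=\sqrt{48}(T+1/2)$ has mean 0 and variance 1. Also $Ee^{\lambda U}\le e^{\lambda^2/2}(1+C\eta\lambda^2)\le e^{\lambda^2}$ for small $\eta$, because $\sigma$ has compact support and annihilates affine functions. Take $X^{(1)}=\Xi_v\in\mathbb R^q$ and $X^{(2)}=Z$. Then (A1) holds and $E(X^{(2)}\mid X^{(1)})=0$.

By (S5), the linear regression of $B$ on $X$ is $T+Z/4$ under both laws. Hence $M(\cdot,X)=F_{\nu_{T+Z/4}}$ and $M^{(0)}(\cdot,X^{(1)})=F_{\nu_T}$. In case (i), $T+Z/4$ also equals $E(B\mid X)$, so (A2) holds. By (1) and (2), $D=D_{2|1}=0$ under $f_0$. Under $f_1$,
$$D\ge D_{2|1}=E\Psi(T)=\eta\int_J\Psi>0,$$
and this value does not depend on $n$, $p$ or $v$.

*Step 2: changing one observation.* Let $R$ be the product of the standard Gaussian law on $\mathbb R^q$ and the uniform law on $\{\pm1\}^2$. Under $f_i$, the triple $(X^{(1)},Z,B)$ has $R$-density $g_i(v^\top x,z,b)$. Since the $f_i$ are bounded with compact support, $g_i\le\Lambda$ for a constant $\Lambda\ge1$. By (S5), the Hermite expansion of $g_1-g_0$ starts at degree $k$. Writing $g_v(x,z,b)=(g_1-g_0)(v^\top x,z,b)$, we obtain from (S3)
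$$\int g_vg_{v'}\,dR\le\Lambda^2|v^\top v'|^k .$$

Let $\Pi_j$ be the mixture over $v$ in which the first $j$ observations follow $f_1$ and the rest follow $f_0$. Let $W$ consist of all observations except the $j$th. The pair $(v,W)$ has the same law under $\Pi_{j-1}$ and $\Pi_j$. With $\pi_W$ the posterior of $v$, Cauchy–Schwarz gives
$$\mathrm{TV}(\Pi_{j-1},\Pi_j)\le E\Big\|\int g_v\,d\pi_W(v)\Big\|_{L^2(R)}\le\Lambda\,(E|v^\top v'|^k)^{1/2},$$
where $v,v'$ are conditionally independent draws from $\pi_W$.

*Step 3: the posterior overlap.* The triple $(v,W,v')$ can be generated by drawing $v$ from the prior, then $W$ given $v$, and then $v'$ from $\pi_W$. Given $v$, the density of $W$ with respect to $R^{n-1}$ is at most $\Lambda^n$. If $W$ were drawn from $R^{n-1}$ instead, $v'$ would be independent of $v$. So (S4) gives
$$P(|v^\top v'|>u)\le2\Lambda^ne^{-qu^2/2}.$$
Take $u^2=2(1+\log\Lambda)n/q$ and sum over $j$:
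$$\mathrm{TV}(\Pi_0,\Pi_n)\le Cn\{(n/q)^{k/2}+e^{-n}\}^{1/2}.$$
This tends to zero because $k\gamma>4$. Theorems 1(b), 2(b) and 4 follow. ∎

### S.5 Proof of Lemma 3

Put $L=\log p$ and $\tau=K'\sqrt{L/r}$. By Hoeffding's inequality, we can choose $K'\ge1$ so that all sample means $\bar\xi_{gj}$ lie within $\tau$ of $\theta_{gj}$ with probability at least $1-p^{-K}/2$.

For a constant $b\le1/2$ chosen below, let
$$m=\min\{r,\lceil b(rL^3)^{1/4}\rceil\}.$$
For large $p$ we have $m\le2b(rL^3)^{1/4}$ and $b^2\le m^2\Delta\le1$. Let $f(\theta)=\mathsf T_m(1+\theta)$, where $\mathsf T_m$ is the Chebyshev polynomial of degree $m$. Then $|f|\le1$ on $[-2,0]$, $f$ increases on $[0,\infty)$, and
$$\cosh(m\sqrt\theta)\le f(\theta)\le\cosh(m\sqrt{2\theta}),\qquad0\le\theta\le1.\tag{S6}$$

*The test.* Form the unbiased estimator $\hat f_{gj}$ of $f(\theta_{gj})$ by replacing each $\theta^k$ with the average product of $k$ distinct observations $\xi_{gji}$. Truncate it to $[-p^{1/4},p^{1/4}]$, and let $\hat S$ be the average of the $pN$ truncated values. Reject if $\max\bar\xi_{gj}>2\tau$ or $\hat S>2$.

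If some $\theta_{gj}>3\tau$, the first rule rejects with the required probability. Assume from now on that all $\theta_{gj}\le3\tau$. This includes the null hypothesis, since $\Delta\le\tau$.

*Concentration.* V. Markov's inequality states that a polynomial of degree $m$, bounded by 1 on an interval of length at least 2, has $k$th derivative bounded there by $\mathsf T_m^{(k)}(1)\le m^{2k}/k!$. Applying it on $[-2,\theta_+]$ gives $|f^{(k)}(\theta)|\le f(\theta_+)m^{2k}/k!$.

Drop the indices $g,j$. We have $\hat f=\sum_kf^{(k)}(\theta)U_k/k!$, where $U_k$ is the average product of $k$ distinct centered observations. Indeed, both sides are symmetric, affine in each observation, and equal on the diagonal. The $U_k$ are orthogonal, and $EU_k^2\le\binom rk^{-1}\le e^kk!/r^k$. Hence
$$E\hat f^2\le f(\theta_+)^2\sum_{k\ge0}\frac{(em^4/r)^k}{(k!)^3}\le\exp\{2m\sqrt{6\tau}+3(em^4/r)^{1/3}\}.$$
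The exponent is at most $\{4b\sqrt{6K'}+3(16eb^4)^{1/3}\}L$. Choose $b$ so that it is at most $L/8$.

Truncation then changes each expectation by at most $p^{-1/8}$. By Hoeffding's inequality across groups, for large $p$ the statistic $\hat S$ is within $1/5$ of $\bar f=(pN)^{-1}\sum_{g,j}f(\theta_{gj})$, except with probability $2e^{-c\sqrt p}$.

*Level.* Under the null hypothesis, (S6) gives $\bar f\le\cosh1<1.6$. So with the required probability neither rule rejects.

*Power.* Put $y_g=m\max_j\sqrt{(\theta_{gj})_+}$. Since $1+f\ge0$, (S6) gives
$$\frac1N\sum_j\{1+f(\theta_{gj})\}\ge\frac{e^{y_g}1_{\{y_g>0\}}}{2N}\ge\frac{(y_g-\log N)_+^4}{48}\ge\frac{y_g^4-8\log^4N}{384}.$$
Under the alternative, the average of $y_g^4$ is at least $Cb^4\log^4(eN)$. So $\bar f\ge3$ for large $C$, and the second rule rejects with the required probability. ∎

### S.6 Proof of Theorem 5

For the upper bounds, split each group into two parts of size $\lfloor r/2\rfloor$. We compute $\Delta$ with this size, which changes it by a bounded factor. Let $L=\log p$.

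**Upper bounds in (b) and (c).** Put $h=\Delta$ in (b) and $h=1$ in (c). Let $\Omega'$ be an $(h\Delta/2)$-net. By doubling and $r\le p^A$, we may take $|\Omega'|\le p^C$. For $a\in\Omega'$ let $B_a$ be the closed ball of radius $h$ about $a$.

From the first halves we construct points $\omega_{g1},\dots,\omega_{gN}\in B_a$ such that, with probability tending to one,
$$\min_jF_g(\omega_{gj})\le\min_{B_a}F_g+Ch\Delta\quad\text{for all }a,g.\tag{S7}$$
Take an $h\Delta$-net of $B_a$ with at most $p^C$ points, and partition it into $N\le L^C$ cells of diameter at most $hL^{-2}$. Let $\omega_{gj}$ minimize the empirical objective of group $g$ over cell $j$. By Hoeffding's inequality and a union bound, all empirical differences within cells are accurate to $ChL^{-2}\sqrt{L/r}\le Ch\Delta$. This gives (S7).

In two cases $N$ can be taken bounded. For a finite space, list all its points. For a tree with finitely many edges, list $a$, the vertices in $B_a$, and the points at distance $h$ from $a$. These cut $B_a$ into segments of length at most $h$, on each of which $F_g$ is quadratic with leading coefficient 1. So (S7) holds with error $h^2=h\Delta$.

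For each $a$, apply Lemma 3 to the second halves, conditionally on the first, with
$$\xi_{gji}=\{d^2(a,Y_{gi})-d^2(\omega_{gj},Y_{gi})\}/(2h)\in[-1,1].$$
Reject the null hypothesis if the test rejects for every $a\in\Omega'$. Choose $K$ so that $|\Omega'|p^{-K}\to0$.

Under the null hypothesis, some $a\in\Omega'$ is within $h\Delta/2$ of a common mean. For this $a$ all $\theta_{gj}\le\Delta/2$, so the level tends to zero.

For the power, fix $a$ and put $e_g=F_g(a)-\min F_g$. The average of the $e_g$ is at least $D$. In (c), (S7) gives $\max_j\theta_{gj}\ge e_g/2-C\Delta$. Hence the alternative of Lemma 3 holds once $D\ge C'\Delta\log^2(eN)$.

In (b), $F_g$ is geodesically convex, and its minimizer is within $\sqrt{e_g}$ of $a$ by the variance inequality (Sturm 2003). Moving from $a$ toward that minimizer shows that
$$F_g(a)-\min_{B_a}F_g\ge\min(e_g,h\sqrt{e_g})\ge h\sqrt{e_g}-h^2 .$$
Thus $\max_j\theta_{gj}\ge\sqrt{e_g}/2-C\Delta$. By Minkowski's inequality, the alternative of Lemma 3 holds once $D\ge C'\Delta^2\log^4(eN)$. Since $\log(eN)\lesssim\log\log p$ in general, and $N$ is bounded for finite spaces and trees, the upper bounds follow.

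**Lower bounds in (b) and (c).** We use the following fact (Blanchard et al. 2018, Section 6.2.3, after Juditsky and Nemirovski 2002). For $k\ge1$ and $w>0$ there are probability measures $\lambda_0$ on $[-w,0]$ and $\lambda_1$ on $[-w,0]\cup\{w/(4k^2)\}$ with equal first $k$ moments, such that $\lambda_1$ gives mass at least $1/2$ to $w/(4k^2)$.

Take the line of Lemma 2(i). Under hypothesis $i$, let $\mu_g=\nu_{t_g}$ with independent $t_g\sim\frac23\delta_{-1}+\frac13\lambda_i$. The data of a group are generated from $r$ signs, whose density with respect to fair signs is $\prod_{l\le r}(1+t_gb_l)$. Expanding this product shows that the two mixture densities for one group have squared $L^2$ distance at most
$$\sum_{j>k}\binom rjw^{2j}.$$
If $r\le\lceil4L\rceil$, take $k=r$ and $w=1$, so that the sum is empty. Otherwise take $k=\lceil4L\rceil$ and $w^2=k/(e^2r)$, so that the sum is at most $\sum_{j>k}e^{-j}\le p^{-4}$. In both cases the two sample laws are within $1/p$ in total variation, and $w/(4k^2)\ge c\Delta$.

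Under the first prior $D=0$. Under the second, with probability tending to one, the average of the $t_g$ is negative and at least $p/7$ of them equal $w/(4k^2)$. By (1),
$$\rho_{p,r}\ge\psi(c\Delta)/7 .$$
For a tripod, use (S2). For a finite space, $\psi$ is a maximum of finitely many affine functions, so $\psi(t)\ge ct$ on $[0,1]$.

**Part (a).** Put $v_g(a)=E\log_aY_{g1}$. On a Hadamard manifold,
$$F_g(\omega)\ge F_g(a)-2\langle v_g(a),\log_a\omega\rangle+d^2(a,\omega).\tag{S8}$$
Let $\hat a$ be the pooled sample mean of the first halves, and put $\vartheta=p^{-1}\sum_g\|v_g(\hat a)\|^2$. By (S8), $\vartheta\ge D$.

Under the null hypothesis, $v_g(\omega_0)=0$ at the common mean $\omega_0$, as in Section S.1. The empirical version of (S8) bounds $d(\hat a,\omega_0)$ by twice the norm of the average of the $\log_{\omega_0}Y_{gi}$. So $Ed^2(\hat a,\omega_0)\le C/n$. Smoothness and compactness give $\|v_g(\hat a)\|\le Cd(\hat a,\omega_0)$, whence $E\vartheta\le C/n$.

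Average $\langle\log_{\hat a}Y_{gi},\log_{\hat a}Y_{gi'}\rangle$ over the groups and over pairs $i\ne i'$ in the second halves. Given $\hat a$, this statistic has mean $\vartheta$ and variance at most $C(\vartheta/n+p/n^2)$. Rejecting when it exceeds $C'\sqrt p/n$ proves the upper bound.

The lower bound is the classical one. Let $\nu_\pm$ be point masses at distance $2\lambda$, so that $V(t)=\lambda^2(1-t^2)$ on $[-1,1]$. Compare $t_g\equiv0$ with independent fair choices $t_g=\pm w$. Then
$$1+\chi^2\le\cosh^p(rw^2)\le\exp(pr^2w^4/2),$$
which is close to 1 for $w^2=c\sqrt p/n$ with small $c$. By (1), $D\ge\lambda^2w^2/2$ with probability tending to one. ∎
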